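# Iterated GSBR: The Worst-Case Rate of Self-Improvement with a Nearest-Neighbor Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Support Behavior Regularization (GSBR) lets an actor move without penalty inside balls around $N$ base-policy samples. The radius of the balls is a quantile of the samples' nearest-neighbor distances. We ask what happens when the actor is distilled into the base policy and the procedure is repeated. Selection concentrates the policy and thereby shrinks the radius, so the iteration might stall, as iterated best-of-$N$ does. With exact distillation it does not, and we determine how slow it can be. Suppose the radius is the $j$-th largest nearest-neighbor distance and the critic is linear. For every $j\ge4$, the worst-case order of the gain after $t$ rounds is

$$
\frac{t}{(\log t)^{\gamma}},\qquad \gamma=\log_2\binom j2 .
$$

In any dimension, no bounded base policy taking more than $j$ critic values has a gain of smaller order, and a policy with just $j+1$ actions attains this order. For $j=1$ the gain instead has upper exponential growth rate $2$.

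## 1 Introduction

A behavior regularizer limits how far one round of reinforcement learning can move from a pretrained policy. One way to move farther is to make the improved policy the new base policy and start again. This is of limited use under a hard support constraint, because repeated selection among samples never produces an action that the first policy could not.

GSBR (Xu et al., 2026) does leave the support, by a distance that it reads off the base policy's own samples. Its authors keep the base policy frozen. Once that policy is updated, each round determines the radius available to the next, and a round that selects well leaves little spread behind. This suggests a question: *can an actor keep improving when its freedom to move comes only from the diversity that it is removing?*

The key observation is that rare reference sets decide the answer. A widely spaced set gives a large step. Many such steps create actions that are spaced more widely still, and selection eventually makes those actions typical. Each cycle roughly squares the distance that can be reached. It also multiplies the number of rounds needed per unit distance by $1+2+\dots+(j-1)$. These two effects produce the exponent $\log_2\binom j2$.

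Our contributions are (1) convergence to the optimum for every continuous critic without spurious local maxima, (2) a lower bound on the rate for linear critics that holds in every dimension, (3) a base policy that attains this bound for each $j\ge4$, and (4) exponential growth at the largest quantile.

## 2 Related Work

**Behavior constraints.** Xu et al. (2026) prove that the GSBR penalty approaches the squared distance to the support as $N\to\infty$, for a fixed base policy. In that analysis the radius is an error term. We fix $N$ and let the number of rounds grow. The radius is then the only source of unpenalized progress beyond the initial support.

**Iterated distillation.** Sessa et al. (2024) and Yang et al. (2024) study repeated distillation of best-of-$N$ policies. Ferbach et al. (2024) show that retraining on curated samples drives the reward to its highest level within the initial support, and Zhao et al. (2025) treat heterogeneous curators. These updates reweight existing actions, whereas GSBR creates new ones.

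**Search with population-dependent steps.** Differential evolution also takes its step size from the spread of a population (Storn and Price, 1997). Such feedback can cause stalling. Refitting a Gaussian to selected samples travels only a bounded distance up a slope, even with an infinite population (González et al., 2002; Grahl et al., 2005). We borrow the linear test problem and the infinite-population model from this literature.

**Recursions for distributions.** Taking a maximum of independent copies and adding a step of fixed law is the recursion of branching random walk (Aldous and Bandyopadhyay, 2005). Here the step is a spacing of the copies themselves. We know of no earlier analysis of this recursion. Two of our tools have familiar precedents: following one distinguished lineage (Lyons et al., 1995), and propagating a bound on ratios of tail probabilities (Bramson and Zeitouni, 2009).

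## 3 Preliminaries

**The regularizer.** Fix a state, a critic $Q$, and $N\ge2$. Given independent references $\mathcal B=(b_1,\dots,b_N)$ from the base policy, let $u_i=\min_{l\ne i}\|b_i-b_l\|$. GSBR maximizes $Q(a)-\alpha\, d(a,\mathcal C)^2$, where $\mathcal C$ is the set of actions within distance $r_{\mathcal B}$ of a reference.

As in the convergence proof of Xu et al., we take the $q$-quantile $r_{\mathcal B}$ to be the $\lceil qN\rceil$-th smallest $u_i$. The two smallest $u_i$ coincide, so $r_{\mathcal B}$ is the $j$-th largest, where

$$
j=\min\{N-\lceil qN\rceil+1,\;N-1\}.
$$

For $j\ge2$, put $\theta=\binom j2$ and $\gamma=\log_2\theta$.

**Exact distillation.** Start from a base policy $\beta_0$. Let $\beta_{t+1}$ be the law of a measurably chosen maximizer of $Q$ over $\mathcal C$, with references drawn from $\beta_t$. This is the most restrictive setting, $\alpha=\infty$. Write $X_t$ for the value of an action drawn from $\beta_t$, and $F_t$ for its distribution function. Every reference lies in $\mathcal C$, so

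$$
F_{t+1}\le F_t^N. \tag{1}
$$

**Linear critics.** For rates, we take $Q(a)=\langle e,a\rangle$ on $\mathbb R^d$, with $\|e\|=1$. The chosen action is

$$
\Phi(\mathcal B)=b_{\mathrm{best}}+r_{\mathcal B}\,e, \tag{2}
$$

with ties broken by index. A finite $\alpha$ adds $e/(2\alpha)$ to (2) and so translates $\beta_t$ by $te/(2\alpha)$. Our results therefore describe, for every $\alpha$, the progress in excess of this deterministic drift.

Call $\beta_0$ *admissible* if its support contains $j+1$ actions of distinct values and its projection onto $e^\perp$ has finite diameter $D$. The update does not enlarge this projection. Hence the distance between two references always lies between their difference in value and that difference plus $D$.

We measure the gain by the median $m_t=\min\{x:F_t(x)\ge1/2\}$, translating so that $m_0=0$. By (1), $m_t$ is nondecreasing.

## 4 Iterated GSBR

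Section 4.1 shows that the iteration does not stall. Section 4.2 gives its worst-case rate, and Section 4.3 treats the largest quantile.

### 4.1 Convergence for general critics

If $\beta_0$ has at most $j$ actions, then $r_{\mathcal B}=0$ almost surely and the support never grows. One more action is enough.

**Theorem 4.1 (No stalling).** *Let $Q$ be continuous on a compact action space $\mathcal A\subset\mathbb R^d$, and suppose that every local maximizer is global. If the support of $\beta_0$ has at least $j+1$ points, then $X_t\to\max_{\mathcal A}Q$ in probability.*

The proof is in Appendix A.1.

### 4.2 The worst-case rate for linear critics

**Theorem 4.2 (Lower bound).** *Let $j\ge2$ and let $\beta_0$ be admissible. If $m_t=O(t)$, then there is $c>0$ such that $m_t\ge ct/(\log t)^\gamma$ for all large $t$. Consequently, every admissible base policy satisfies*

$$
\limsup_{t\to\infty}\frac{m_t(\log t)^\gamma}{t}>0 .
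$$

**Theorem 4.3 (The bound is attained).** *Let $j\ge4$ and $Q(a)=a$ on $\mathbb R$. Let $\beta_0(k)\propto e^{-Mk}$ on $\{0,1,\dots,j\}$, with $M$ sufficiently large in terms of $N$. Then*

$$
m_t=\Theta\!\left(\frac{t}{(\log t)^\gamma}\right).
$$

The example embeds in any dimension. Thus, for $j\ge4$, **an admissible base policy with $m_t=O(t/(\log t)^\eta)$ exists if and only if $\eta\le\log_2\binom j2$.**

The full proofs are in Appendices A.2 and A.3. Informally, suppose that values near $y,2y,\dots$ above the median have probabilities $e^{-\lambda y},e^{-2\lambda y},\dots$. An action far ahead gains $y$ when its fellow references occupy the first $j-1$ of these levels, which has probability about $e^{-\theta\lambda y}$. The levels stay ahead of the median for nearly $y$ rounds. Repeating the step therefore reproduces the same picture with $(y,\lambda)$ replaced by roughly $(y^2,\theta\lambda)$.

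Reaching scale $w$ takes about $\log_2\log w$ such cycles, after which $\lambda$ has order $(\log w)^\gamma$. Selection then needs order $\lambda w$ rounds to make the value $w$ typical. Theorem 4.3 shows that, in the example, no other pattern of references does substantially better.

### 4.3 The largest quantile

When $j=1$, a single outlying reference sets the radius and can double its own lead.

**Theorem 4.4 (Exponential growth).** *Let $j=1$ and let $\beta_0$ be admissible. Then $\sum_t2^{-t}m_t=\infty$. If $\beta_0$ has bounded support, then also $m_t=O(2^t)$, and hence $\limsup_t m_t^{1/t}=2$.*

The proof is in Appendix A.4.

## 5 Consequences

**How much does the radius add to best-of-$N$?** With radius zero, (1) is an equality. The gain is then bounded for every bounded base policy, and is asymptotic to $\sqrt{2t\log N}$ for a standard Gaussian on $\mathbb R$. A fixed radius $r$ adds exactly $rt$. The nearest-neighbor radius needs no prescribed length scale, and its worst case falls short of linear growth by only a power of $\log t$.

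**How does the quantile matter?** Xu et al. use $N=8$ and sweep the five quantiles below. With our order-statistic convention, they behave very differently under iteration.

| $q$ | $j$ | Worst-case growth of $m_t$ | Matching upper bound |
|---|---|---|---|
| 0.9 | 1 | exponential, upper rate 2 | yes |
| 0.7 | 3 | at least $t/(\log t)^{\log_2 3}$ | open |
| 0.5 | 5 | $t/(\log t)^{\log_2 10}$ | yes |
| 0.3 | 6 | $t/(\log t)^{\log_2 15}$ | yes |
| 0.1 | 7 | $t/(\log t)^{\log_2 21}$ | yes |

**Does a vanishing radius signal convergence?** It does not. In the example of Theorem 4.3, the radius in round $t$ is nonzero with probability at most $\exp(-c(\log t)^\gamma)$ for large $t$ (Appendix A.3). The actor almost always returns the best reference unchanged, yet its value keeps growing almost linearly.

## 6 Conclusions

Under exact distillation, GSBR regenerates enough diversity to keep improving. For $j\ge4$, its worst-case rate on a slope is $t/(\log t)^{\log_2\binom j2}$, with an exponent that depends only on the rank of the radius.

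The analysis concerns one state and a fixed critic. It also relies on very rare actions surviving distillation, so the rates should not be read as predictions for finite training sets. Cutting off rare events is known to slow related fronts (Brunet and Derrida, 1997). Three questions remain within the model: whether the bound is attained for $j=2,3$, whether it is attained by a policy with a density, and whether it holds at all large times when $m_t/t$ is unbounded.

## A Appendix

Throughout, $S_t$ is the support of $\beta_t$. If all references lie within $\varepsilon$ of a point, then the chosen action lies within $3\varepsilon$ of it. Therefore $S_t\subseteq S_{t+1}$. Constants denoted by $C$ depend only on $N$.

### A.1 Proof of Theorem 4.1

Fix $z>0$ and $j+1$ points of $S_0$ at mutual distance at least $8z$. For any $p\in S_t$, some $j$ of them are at distance at least $4z$ from $p$. With positive probability, one reference falls within $z$ of each of these $j$ points and the other $N-j\ge1$ fall within $z$ of $p$. Then $r_{\mathcal B}\ge2z$, so $\mathcal C$ contains every action within $z$ of $p$. Writing $v_t=\max_{S_t}Q$, we obtain

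$$
v_{t+1}\ge\max\{Q(a):a\in\mathcal A,\ \|a-p\|\le z\}\qquad(p\in S_t).
$$

Choose $p_t\in S_t$ attaining $v_t$, and let $p$ be a limit point of this sequence. Then $Q(p)=\lim v_t$, and the display shows that $Q\le Q(p)$ within $z/2$ of $p$. Hence $p$ is a local maximizer, and $v_t\to\max Q$. For every $\varepsilon>0$ we have $F_t(v_t-\varepsilon)<1$, so (1) gives $F_s(v_t-\varepsilon)\to0$ as $s\to\infty$. ∎

### A.2 Proof of Theorem 4.2

We use two consequences of (1). First, $(1-e^{-h})^{N^{t-s}}\le e^{-1}$ when $N^{t-s}\ge e^h$, so

$$
\Pr(X_s\ge w)\ge e^{-h}\quad\Longrightarrow\quad m_t\ge w\ \text{ for all } t\ge s+h/\log N. \tag{3}
$$

Second, $F_s(m_{s+1})\ge2^{-1/N}$, so

$$
\Pr(m_s\le X_s\le m_{s+1})\ge2^{-1/N}-\tfrac12\ge\tfrac15. \tag{4}
$$

Put $\delta(y)=y/\log y$ and $n(y)=\lfloor y/\log^2y\rfloor$. For $\lambda\ge1$, say that a *$(y,\lambda)$-ladder* exists if, at some time $s\le n(y)$,

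$$
\Pr\bigl(|X_s-iy|\le\delta(y)\bigr)\ge e^{-\lambda iy}\qquad(i=1,\dots,j).
$$

**Lemma A.1.** *There are arbitrarily large $y$ for which a $(y,\lambda)$-ladder exists with some finite $\lambda$. These $y$ can be chosen to depend only on $S_0$, $N$ and $j$.*

*Proof.* The map $\Phi$ is continuous at tuples with a unique best reference, so it sends such tuples in $S_t^N$ into $S_{t+1}$.

Suppose that $p_0,\dots,p_j\in S_t$ have increasing values with gaps at least $z>0$, and that they have diameter at most $Z$. Use as references $N-j$ copies of $p_0$, the points $p_1,\dots,p_{j-1}$, and an action whose value is at least that of $p_j$. The last $j$ references have $u_i\ge z$, and all but the last have $u_i\le Z$. Since $j\ge2$, the radius lies in $[z,Z]$. Iterating, we find in $S_{t+u}$ a chain of $u$ steps from $p_j$ in direction $e$, each of length in $[z,Z]$.

Apply this to $j+1$ points of $S_0$ with distinct values. Apply it again to $j+1$ points taken $\lfloor u/j\rfloor$ steps apart along the resulting chain. The second chain lies in $S_{2u}$, starts at value $O(u)$, has steps $O(u)$, and ends at value $\Omega(u^2)$.

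Take $y=u^{3/2}$ with $u$ large. Then $2u\le n(y)$, and the chain passes within $\delta(y)/2$ of each of $y,\dots,jy$. All the required probabilities are therefore positive. ∎

**Lemma A.2.** *Let $v\ge1$ and let $y$ be sufficiently large in terms of $N,D,v$. Write $n=n(y)$. Suppose that a $(y,\lambda)$-ladder exists at time $s$ and that $m_u\le vu$ for $u\le2n$. Then, for every $w\in[y\log y,\,ny/2]$,*

$$
\Pr(w\le X_{s+n}\le w+3y)\ge e^{-\lambda'w},\qquad \lambda'=\theta\lambda\left(1+\frac C{\log y}\right).
$$

*Proof.* Write $\delta=\delta(y)$. Realize the laws $\beta_u$ as a Markov chain: in round $u$, apply $\Phi$ to the current action and $N-1$ fresh *companions* drawn from $\beta_u$. For $s\le u<s+n$, the interval $J_u=[m_u,m_{u+1}]$ lies in $[0,\delta]$.

Call a round *idle* if all companions have values in $J_u$. By (4), this has probability at least $5^{-N}$. If the current value exceeds $\delta$, an idle round increases it by an amount in $[0,\,m_{u+1}-m_u+D]$, because $j\ge2$. All idle rounds together add at most $2vn+Dn\le\delta$. Thus

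$$
\Pr(|X_u-iy|\le2\delta)\ge5^{-Nn}e^{-\lambda iy}\qquad(s\le u\le s+n,\ 1\le i\le j). \tag{5}
$$

Call a round a *jump* if $N-j$ companions have values in $J_u$ and the others have values within $2\delta$ of $y,2y,\dots,(j-1)y$, respectively. By (4) and (5), this has probability at least

$$
5^{-Njn}e^{-\theta\lambda y}\ge e^{-\theta\lambda y-\delta}.
$$

Suppose the current value is at least $jy-\delta$. In a jump, the current action is then the best reference, $j$ references have $u_i\ge y-4\delta$, and every companion has $u_i\le y+4\delta+D\le2y$. The value therefore increases by an amount in $[y-4\delta,2y]$.

Start from $|X_s-jy|\le\delta$. Require jumps until the value reaches $w$, and idle rounds afterward. At most $w/(y-4\delta)\le n$ jumps are needed, and the final value lies in $[w,w+3y]$. Companions are independent of the past, so this succeeds with probability at least

$$
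5^{-Nn}\exp\left(-\lambda jy-\frac{(\theta\lambda y+\delta)\,w}{y-4\delta}\right).
$$

Since $y\le w/\log y$ and $\theta\lambda\ge1$, this is at least $e^{-\lambda'w}$. ∎

**Lemma A.3.** *Suppose that a $(y,\lambda)$-ladder exists with $y$ sufficiently large in terms of $N,D,v$, and that $m_u\le vu$ for $u\le t$. If $w\ge y\log y$ and $t\ge C\lambda w(\log w)^\gamma$, then $m_t\ge w$.*

*Proof.* Set $y_0=y$, $\lambda_0=\lambda$, and

$$
y_{k+1}=\frac{y_k^2}{\log^4y_k},\qquad \lambda_{k+1}=\theta\lambda_k\left(1+\frac C{\log y_k}\right).
$$

The numbers $L_k=\log y_k$ satisfy $L_{k+1}=2L_k(1-2\log L_k/L_k)\ge\frac32L_k$. For large $y$, the product of the factors $1-2\log L_k/L_k$ is therefore at least $1/2$. Hence $L_k\ge2^k$ and

$$
\lambda_{k+1}\le C\lambda\theta^k\le C\lambda L_k^\gamma.
$$

Choose $k$ with $y_kL_k\le w\le y_{k+1}L_{k+1}$. Then $2n(y_k)\le w\le t$, so the hypothesis on medians in Lemma A.2 holds at the scales $y_0,\dots,y_k$.

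For $l<k$, apply that lemma with the targets $y_{l+1},\dots,jy_{l+1}$. It turns a $(y_l,\lambda_l)$-ladder into a $(y_{l+1},\lambda_{l+1})$-ladder, since $3y_l\le\delta(y_{l+1})$ and $2n(y_l)\le n(y_{l+1})$.

Finally, $y_{k+1}L_{k+1}\le n(y_k)y_k/2$. One more application gives $\Pr(X_s\ge w)\ge e^{-\lambda_{k+1}w}$ at some time $s\le w$, and (3) finishes the proof. ∎

If $m_t=O(t)$, choose $v\ge1$ with $m_t\le vt$ for all $t$. Lemmas A.1 and A.3 give the first assertion of Theorem 4.2. Otherwise $\limsup m_t/t=\infty$, so the second assertion holds in both cases. ∎

### A.3 Proof of Theorem 4.3

By Theorem 4.2, it suffices to prove the upper bound. All $X_s$ are nonnegative integers. Write

$$
p_s(k)=\Pr(X_s=k),\qquad T_s(k)=\Pr(X_s\ge k),\qquad G_s(k)=-\log\Pr(X_s<k),
$$

the last for $k\ge1$. We have $G/(1+G)\le T\le G$, and $G\le2T$ when $T\le1/2$. Also,

$$
NG_s(k)\le G_{s+1}(k)\le N\bigl(G_s(k)+\log k\bigr). \tag{6}
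$$

The first inequality is (1). For the second, put all references at the most likely integer in $\{0,\dots,k-1\}$.

Define

$$
\mu(k)=\max\left\{M/2,\ \bigl(\log k+\sqrt{\log k}\bigr)^\gamma\right\}.
$$

We prove by induction on $t$ that

$$
G_t(k+1)\le e^{-\mu(k)}G_t(k)\qquad\text{for all }k\ge1. \tag{7}
$$

This implies the theorem. Indeed, $G_t(1)=N^tG_0(1)\le N^te^{-M/2}\log2$, while $G_t(m_t)>\log2$ whenever $m_t\ge1$. In that case (7) gives

$$
M/2+\sum_{1\le i<m_t}\mu(i)\le t\log N.
$$

Hence $m_t=O(t/(\log t)^\gamma)$. For large $M$ we also get $m_t\le t$.

At $t=0$, (7) follows from $T_0(k+1)\le e^{-M}T_0(k)$ and $T_0(j+1)=0$. Assume now that (7) holds at all times before $t$, and fix $k\ge1$. Below, $o(\cdot)$ refers to $M\to\infty$, and all estimates are uniform in $k$ and $t$.

**Step 1: Bounding the number of rounds.** Take the ladder of Lemma A.1 at a scale large enough for $D=0$ and $v=1$. Its scale and time depend only on $N$ and $j$. Its events have positive probability and are determined by a bounded number of independent draws from $\beta_0$, so we may take $\lambda\le CM$.

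Since $m_s\le s$ for $s<t$, Lemma A.3 applies at those times. Combining it with the first inequality of (6), we obtain for $s\le t$, $i\ge1$ and $H\ge1$:

$$
G_s(i)\le H\quad\Longrightarrow\quad s\le CMi\log^\gamma(i+2)+\log(2H). \tag{8}
$$

**Step 2: Choosing scales.** Put

$$
K=4\mu(k),\qquad \sigma(i)=4Ke^{-\mu(i)},\qquad \varepsilon=e^{-\mu(k)}(Mk)^{-3}.
$$

Call $k$ *small* if $\mu(k)\le M$, and in that case set $\kappa=h=1$. Otherwise call $k$ *large*. Then $L=\log k$ tends to infinity with $M$, and $M=O(L^\gamma)$. Set

$$
\kappa=\bigl\lceil\sqrt k/L^{\gamma+1}\bigr\rceil,\qquad h=\kappa^2.
$$

We claim that

$$
e^{-K/2}+\sigma(h)^3=o(\varepsilon),\qquad\text{and for large }k,\quad \sigma(\kappa)^\theta+\sigma(h)^2=o(\varepsilon). \tag{9}
$$

In both cases $\log(MkK)=o(\mu(k))$. For small $k$ we have $\mu(h)\ge\mu(k)/2$, and for large $k$ we have $\mu(h)=(1-o(1))\mu(k)$. This handles every term except $\sigma(\kappa)^\theta$. For that term, $\log(MkK)=O(L)$, while $\theta=2^\gamma$ and $\gamma>5/2$ give

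$$
\theta\mu(\kappa)\ge\bigl(2\log\kappa+2\sqrt{\log\kappa}\bigr)^\gamma\ge\bigl(L+1.4\sqrt L\bigr)^\gamma\ge\mu(k)+L^2 .
$$

This proves (9). In particular, $\sigma(\kappa)\le1$ in both cases.

Let $f_s=\min\{i\ge1:G_s(i)\le K\}$, which is nondecreasing in $s$. Classify the rounds $s<t$ as follows:

- *early* if $f_s<\kappa$, with $y_s=\kappa$;
- *middle* if $\kappa\le f_s<h$, with $y_s=1$;
- *late* if $f_s\ge h$, with $y_s=0$.

For small $k$, every round is late. For large $k$, applying (8) at $i=\kappa$ and $i=h$ gives

$$
\sum_{s<t}y_s=O(M\kappa^2L^\gamma)=O(k/L^2)\le k/2. \tag{10}
$$

The induction hypothesis also gives

$$
\begin{aligned}
p_s(i+1)&\le\sigma(i)\,p_s(i)&&\text{if } i\ge\max\{f_s,\kappa\},\\
p_s(i)&\le2e^{-K/2}p_s(i+1)&&\text{if } 0\le i\le f_s-2 .
\end{aligned} \tag{11}
$$

For the first line, $T_s(i+1)\le e^{-\mu(i)}(1+K)T_s(i)\le\frac12\sigma(i)T_s(i)$, and hence $p_s(i)\ge T_s(i)/2$. For the second, $F_s(i)/F_s(i+1)=e^{G_s(i+2)-G_s(i+1)}\le e^{-K/2}$.

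**Step 3: Large radii.** Fix $s<t$ and write $y=y_s$ and $f=f_s$. For a tuple of references drawn from $p_s$, let $r$ be its radius and let $W$ be its maximum plus $r$. Then $W$ has the law of $X_{s+1}$.

Sort the tuple, and call the differences of consecutive entries *gaps*. Each nearest-neighbor distance is the smallest gap adjacent to that entry. Cut the tuple at all gaps exceeding $y$, and number the resulting *blocks* $0,1,2,\dots$ from below.

We use the following counting principle. Suppose that a map sends each tuple of an event $E$ into $\{W\ge i\}$ and moves each entry by at most $N$. If each tuple has at most $\eta$ times the probability of its image, then $\Pr(E)\le C\eta\,T_{s+1}(i)$. This holds because each image has at most $(2N+1)^N$ preimages.

We claim that, for every $i\ge0$,

$$
\Pr(W\ge i+1,\ r>y)\le\tfrac12\varepsilon\,T_{s+1}(i). \tag{12}
$$

If the smallest entry is at most $f-2$, raise one such entry by $1$. The maximum does not fall, and $r$ falls by at most $1$. By (11), we may take $\eta=2e^{-K/2}$.

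Otherwise all entries are at least $f-1$. Since $r>y$, at least $j$ blocks are singletons. Since $N>j$, there are at least $j+1$ blocks. Keep one maximal entry fixed, and move all other entries as follows.

- In an early or middle round, lower the entries of block $c$ by $c$. The total displacement is at least $1+\dots+(j-1)=\theta$. Every moved entry ends at or above $f-1+y\ge\max\{f,\kappa\}$. By (11), we may take $\eta=\sigma(\kappa)^\theta$.
- In a late round, lower the entries of block $c\ge1$ by $c-1$. The total displacement is at least $\binom{j-1}2\ge3$. Every moved entry ends at or above $f\ge h$. We may take $\eta=\sigma(h)^3$.

Both maps preserve the order and the maximum, and neither shrinks any gap by more than $1$. So $W$ falls by at most $1$, and (9) proves (12).

**Step 4: Small radii in early and middle rounds.** Here $k$ is large and $y\ge1$. Let $k_s=k/2+\sum_{u<s}y_u$. We show that, for $s\le t$ up to and including the first late round,

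$$
T_s(i+1)\le s\varepsilon\,T_s(i)\qquad\text{for all integers } i\ge k_s. \tag{13}
$$

This holds at $s=0$ because $k/2>j$. Suppose it holds at an early or middle round $s$, and let $i\ge k_{s+1}$. Split the event $\{W\ge i+1,\ r\le y\}$ according to the top gap.

If the top gap is at most $y$, lower the whole top block by $1$. This block has at least two entries, and they end at or above $k/2-N\kappa\ge h>f$. At most one gap changes, and it remains at least $y\ge r$, so $r$ does not fall. The counting principle with $\eta=\sigma(h)^2$ bounds this part by $\frac12\varepsilon\,T_{s+1}(i)$.

For the other part, condition on the $N-1$ entries other than a designated top entry. Let $x$ be their maximum, and let $R$ be the $(j-1)$-th largest nearest-neighbor distance among them alone. Whenever the top gap is at least $g\ge1$, we have $\min\{r,g\}=\min\{R,g\}$.

Put $z=\max\{x+y+1,\ i+1-R\}$. Taking $g=y+1$ shows that this part has probability $N\,\mathbb E[T_s(z);R\le y]$. Taking $g=y$ shows that

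$$
N\,\mathbb E[T_s(z-1);R\le y]\le T_{s+1}(i),
$$

since an entry at or above $z-1$ is still the unique maximum and gives $W\ge i$. On $\{R\le y\}$ we have $z-1\ge i-y\ge k_s$. By (13), this part is therefore at most $s\varepsilon\,T_{s+1}(i)$.

Adding the two parts and (12) proves (13) at time $s+1$.

**Step 5: Closing the induction.** We have

$$
T_s(k+1)\le(s+1)\varepsilon\,G_s(k)\qquad(s\le t). \tag{14}
$$

For large $k$, this follows from (10) and (13) up to the first late round. For small $k$ it holds at $s=0$, because $e^{-M}\le\varepsilon$ when $k<j$ and the left side vanishes otherwise. Late rounds preserve it. Indeed, (12) with $y=0$ gives

$$
T_{s+1}(k+1)\le NT_s(k+1)+\varepsilon T_{s+1}(k),
$$

and both $NG_s(k)$ and $T_{s+1}(k)$ are at most $G_{s+1}(k)$.

Put $H=6N\log(k+1)\,e^{\mu(k)}$, and let $s$ be the last time in $\{0,\dots,t\}$ with $G_s(k)\le H$. By (8), $2(s+1)\varepsilon H\le1$ for large $M$. So (14) gives $T_s(k+1)\le1/2$, and then

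$$
G_s(k+1)\le\min\{\log2,\ G_s(k)/H\}.
$$

If $s=t$, this proves (7). Otherwise (6) gives $G_s(k)\ge H/N-\log k\ge H/(2N)$. Again by (6), the ratio $\bigl(G_u(k+1)+2\log(k+1)\bigr)/G_u(k)$ is nonincreasing for $u\ge s$. Therefore

$$
\frac{G_t(k+1)}{G_t(k)}\le\frac{3\log(k+1)}{H/(2N)}=e^{-\mu(k)} .
$$

This completes the induction and the proof. ∎

**The radius in the example.** For large $s$, take $k=m_s-1$. Then (7) gives $G_s(k)\ge e^{\mu(k)}\log2>K$, so round $s$ is late. Taking $i=0$ in (12) gives

$$
\Pr(r_{\mathcal B}>0)\le e^{-\mu(m_s-1)}\le e^{-c(\log s)^\gamma},
$$

as stated in Section 5.

### A.4 Proof of Theorem 4.4

For $j=1$, the radius is at least the difference between the two largest values. Take points of $S_0$ with values $x$ and $x+z$, where $z>0$. Using $N-1$ copies of the first as companions in every round shows that $S_t$ contains an action of value at least $x+z2^t$.

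Suppose that $\sum_s2^{-s}m_s<\infty$. Choose $t_0$ so large that $x+z2^{t_0}>z2^{t_0-1}$ and $\sum_{s>t_0}2^{-s}m_s<z/8$. Define

$$
w_{t_0}=z2^{t_0-1},\qquad w_{s+1}=2w_s-m_{s+1}.
$$

Then $w_s\ge z2^s/4>m_{s+1}$ for all $s\ge t_0$. If one reference has value at least $w_s$ and the others have values at most $m_{s+1}$, the chosen action has value at least $w_{s+1}$. Since $F_s(m_{s+1})\ge2^{-1/N}$,

$$
\Pr(X_{s+1}\ge w_{s+1})\ge N\,F_s(m_{s+1})^{N-1}\Pr(X_s\ge w_s)\ge\Pr(X_s\ge w_s).
$$

These probabilities are thus bounded below by a positive constant. By (3), there is a fixed $l$ with $m_{s+l}\ge z2^s/4$ for all $s\ge t_0$. This contradicts summability.

For bounded support, let $\ell_t$ be the length of the range of values of $S_t$. The lower end of this range is fixed, and $r_{\mathcal B}\le\ell_t+D$. Hence $\ell_{t+1}\le2\ell_t+D$, which gives $m_t=O(2^t)$. ∎
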